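# Registered Local Projections and a Low-Degree Computational Gap for Surrogates with Nonlinear Latent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep surrogate models represent a response on $[0,1]^D$ as $f\circ g$, where $g$ maps the input to $K<D$ latent features. We study the accuracy that such a model can reach in polynomial time when $D$ is fixed. Let $g$ be $\beta$-Hölder, $\beta>1$, with a uniformly full-rank Jacobian. Let $f$ be $\alpha$-Hölder, with jumps allowed when $\alpha\le1/2$. The class parameters and the design are known, and error is integrated over an interior cube.

Up to logarithms, the minimax squared error from $N$ observations is $N^{-2\alpha/(2\alpha+d)}$ with $d=d_{\rm stat}=\max\{K,\max(\alpha,1)D/\beta\}$. For design densities bounded above and below, we give a polynomial-time estimator whose rate, up to logarithms, has this form with
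$$d=\max\Big\{d_{\rm stat},\ \frac K2+\frac{2D-K}{2\beta}\Big\}.$$
For $\beta\ge3$ and binary responses, we prove that no estimator of degree $N^{o(1)}$ in the responses has a better exponent. This exhibits a low-degree statistical–computational gap in dimension as small as three. The gap is caused by the design. If half of the observations are placed in a few predetermined thin slabs, our estimator is minimax up to logarithms for every $\alpha>0$ and $\beta>1$.

## 1 Introduction

This paper concerns the computational cost of learning a response surface that depends on its inputs through a few unknown nonlinear features. Such surfaces arise in computer experiments, where a few derived quantities may determine both the operating regime of a system and its behavior within that regime. The usual description is $F=f\circ g$, with a smooth map $g:\mathbb R^D\to\mathbb R^K$ and an outer function $f$ that may be rough or discontinuous.

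Deep Gaussian processes place a prior on each layer (Damianou and Lawrence, 2013). The Jump Gaussian Process (JGP) handles discontinuities by fitting a gated local model at each target (Park, 2022). Xu and Park (2025) combine the two ideas in the Deep Jump Gaussian Process (DJGP). Their risk decomposition indicates that prediction is governed by $K$ rather than $D$, provided that its approximation, gating and projection terms are small. It leaves open whether a tractable procedure can make those terms small.

With unlimited computation, rates for composite functions are well understood. They are attained by model selection (Baraud and Birgé, 2014), by risk minimization over neural networks (Schmidt-Hieber, 2020), and by deep Gaussian process posteriors (Finocchio and Schmidt-Hieber, 2023). These results do not provide polynomial-time algorithms.

Tractable procedures either use less of the structure or assume more. Juditsky, Lepski and Tsybakov (2009) select a local linear projection at each point, for $K=1$ and smoothness at most two. Their rate is optimal in the uniform norm but can be polynomially slower than the optimal integrated rate. Wu and Maggioni (2024, 2026) obtain efficient algorithms with intrinsic rates when $g$ is the nearest-point projection onto a curve or manifold. Computational gaps are known for linear feature maps as the dimension grows (Damian et al., 2024; Latourelle-Vigeant and Misiakiewicz, 2026). We are not aware of a corresponding theory for a general Hölder map $g$ in fixed dimension.

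We develop such a theory for full-rank maps, known class parameters and integrated squared error away from the boundary of the domain. Jumps are allowed when $\alpha\le1/2$. For smoother pieces, the upper bounds hold outside a shrinking strip around the jumps. There are three results.

1. **An efficient estimator.** Under a design density bounded above and below, a polynomial-time estimator has effective dimension $d_{\rm comp}=\max\{d_{\rm stat},K/2+(2D-K)/(2\beta)\}$. It is minimax up to logarithms whenever $\alpha\ge2$ or $\beta\ge2D/K-1$.
2. **A matching low-degree barrier.** Under the same designs, with $\beta\ge3$ and binary responses, no low-degree polynomial estimator has a better exponent. For $\alpha\le1$, the $K$-dimensional exponent is statistically attainable exactly when $\beta\ge D/K$, but the barrier persists until $\beta=2D/K-1$.
3. **A design that removes the gap.** Under an explicit non-adaptive design, the same estimator is minimax up to logarithms for all $\alpha>0$ and $\beta>1$.

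The lower bound is an unconditional theorem about low-degree polynomials. Its extension to all polynomial-time algorithms is conjectural.

Several ingredients are borrowed. Aligning and averaging noisy patches is the idea of non-local means (Buades, Coll and Morel, 2005) and of multi-reference alignment (Bandeira, Rigollet and Weed, 2017). Our selection rule is a median-of-means tournament (Lugosi and Mendelson, 2020). The square-root cost of comparing two noisy vectors is familiar from minimax testing (Ingster and Suslina, 2003). The hard instance is modeled on the barrier in sparse principal component analysis (Berthet and Rigollet, 2013). What is new is the multiscale registration of level sets, a prior that hides those level sets at every scale, and the matching exponents.

Section 2 recalls the background, and Section 3 constructs the estimator. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendices A–C.

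## 2 Review

### 2.1 Local Projections

Near a target $x_*$, DJGP replaces $g(x)$ by a linear projection $W_*x$ and fits a JGP to the projected neighbors. A Gaussian process prior couples the projections at different targets, while each target has its own outer function.

In the model $F=f\circ g$, however, all locations on a level set of $g$ share one value of $f$, even when they are far apart. Using this fact requires deciding which distant locations belong to the same level set. That decision is the source of the computational difficulty studied here.

### 2.2 Rates for Composite Functions

Write $\bar\alpha=\max(\alpha,1)$ and define
$$r_N(d)=N^{-2\alpha/(2\alpha+d)},\qquad d_{\rm stat}=\max\Big\{K,\frac{\bar\alpha D}{\beta}\Big\},$$
$$\kappa=\frac K2+\frac{2D-K}{2\beta},\qquad d_{\rm comp}=\max\{d_{\rm stat},\kappa\}.$$
The rate $r_N(d_{\rm stat})$ is the known compositional rate. The two terms in $d_{\rm stat}$ come from the entropies of $f$ and $g$.

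For comparison, take $K=1$ and $\alpha\le1<\beta\le2$. The pointwise method of Juditsky, Lepski and Tsybakov (2009) then has effective dimension $1+(D-1)/\beta$. This exceeds $\kappa$ by $(1-1/\beta)/2$.

### 2.3 Low-Degree Polynomials

A statistic has *degree at most $t$* if it is a polynomial of degree at most $t$ in the responses. Its coefficients may be arbitrary measurable functions of all the inputs. An estimator $\hat F$ has degree at most $t$ if every $\hat F(x)$ does. For example, a Gaussian process posterior mean with fixed hyperparameters has degree one.

The failure of all tests of polylogarithmic degree is a standard form of evidence that a testing problem is computationally hard (Hopkins, 2018; Kunisky, Wein and Bandeira, 2022). Schramm and Wein (2022) develop the analogous approach for estimation. This evidence is not a proof for all algorithms, and general versions of the underlying conjecture have counterexamples (Holmgren and Wein, 2021).

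## 3 Registered Local Projections

Fix integers $1\le K<D$ and constants $\alpha>0$, $\beta>1$ and $M\ge2$. Let $\mathcal X=[0,1]^D$ and $\mathcal X_0=[1/4,3/4]^D$.

The norm $\|\cdot\|_{C^a}$ is the maximum of the uniform norms of the partial derivatives of order less than $a$ and the Hölder seminorms, with exponent $a-\lceil a\rceil+1$, of those of order $\lceil a\rceil-1$. Constants $c,C>0$ depend only on the fixed parameters, and $N$ is sufficiently large throughout.

**Assumption 1 (Latent map).** The map $g:\mathcal X\to\mathbb R^K$ satisfies $\|g\|_{C^\beta}\le M$. The $K$th singular value of $g'(x)$ is at least $1/M$ at every $x$.

**Assumption 2 (Outer function).** The function $f:\mathbb R^K\to[-M,M]$ is measurable. There is a closed, possibly empty, jump set $\Sigma$ such that $\|f\|_{C^\alpha}\le M$ on every ball disjoint from $\Sigma$, and
$$\operatorname{vol}\{z:\operatorname{dist}(z,\Sigma)\le\rho\}\le M\rho,\qquad 0<\rho\le1.$$

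**Assumption 3 (Sampling).** The pairs $(X_i,Y_i)$, $i\le N$, are i.i.d., and $X_i$ has a known density $p$ on $\mathcal X$. Moreover, $\mathbb E(Y_i\mid X_i)=F(X_i)$ with $F=f\circ g$, and $\operatorname{Var}(Y_i\mid X_i)\le M$.

We call a design *space-filling* if $1/M\le p\le M$. Let $\mathcal F$ be the class of compositions satisfying Assumptions 1 and 2, where $\Sigma$ must be empty if $\alpha>1/2$. The risk is
$$\mathcal R(\hat F)=\sup\ \mathbb E\int_{\mathcal X_0}(\hat F-F)^2 .$$
The supremum is over $F\in\mathcal F$ and all response laws allowed by Assumption 3.

### 3.1 Local Approximation

For a set $I$ of $K$ coordinates, write $x=(u,w)$ with $u=x_I$. The following lemma moves a point along its level set until its remaining coordinates equal a prescribed value $v$.

**Lemma 1.** There are constants $C_0\ge1$ and a dyadic $r_0\le1/8$ with the following property. For every $g$ satisfying Assumption 1 and every $x_0\in\mathcal X_0$, there are a set $I$ and a map $U(x,v)\in[1/8,7/8]^K$, defined for $|x-x_0|_\infty\le r_0$ and $|v-w_0|_\infty\le r_0$, such that
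$$g(U(x,v),v)=g(x),\qquad \|U\|_{C^\beta}\le C_0,\qquad \sigma_{\min}(\partial_uU)\ge1/C_0 .$$

We use either a space-filling design, with $d=d_{\rm comp}$, or the slab design defined below, with $d=d_{\rm stat}$.

**Scales.** Let $\delta$ be the largest dyadic number not exceeding $N^{-1/(2\alpha+d)}$. For dyadic $s\le1$, let $h_s$ be the largest dyadic number with
$$h_s^\beta\le\delta^{\bar\alpha}s^{1-\bar\alpha},$$
and put $s_0=h_1$. The *levels* are the dyadic $s$ with $\delta<s\le s_0$. There are $O(\log N)$ levels, and none if $\alpha\ge\beta$. At each level,
$$s\le s_0\le h_s,\qquad h_s^\beta\le\delta. \tag{1}$$

Let $\Pi_s$ be the orthogonal projection of $L^2(\mathcal X)$ onto the functions that vanish outside $\mathcal X_0$ and are polynomials of degree less than $\beta$ on each dyadic cube of side $s$. A *cell* at level $s$ is a dyadic cube $Q\subset\mathcal X_0$ of side $h=h_s$, with center $x_Q=(u_Q,w_Q)$. In each cell we estimate $TF$, where
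$$T=T_{s,Q}=1_Q(\Pi_{s/2}-\Pi_s).$$

**Slabs.** For each cell and each $I$, we use a collection $\mathcal V_I$ of dyadic cubes $V\subset\mathbb R^{D-K}$ of side $h$. Each $V$ determines a slab $\{x\in\mathcal X:x_{I^c}\in V\}$.

- Under a space-filling design, $\mathcal V_I$ consists of all such cubes inside $w_Q+[-r_0,r_0]^{D-K}$.
- Under the slab design, $\mathcal V_I$ consists of the single cube $v+[0,h]^{D-K}$, where $v$ is a point of $r_0\mathbb Z^{D-K}$ nearest to $w_Q$.

The second rule produces only $O(\log N)$ distinct slabs over all cells and levels. The **slab design** draws an input uniformly from $\mathcal X$ with probability $1/2$. Otherwise it chooses one of these slabs uniformly and draws the input uniformly from it. If there are no levels, the slab design is uniform.

**Transports.** Let $v_V$ be the center of $V$. A *transport* is an $\mathbb R^K$-valued polynomial $P$ of degree less than $\beta$ in $(x-x_Q,v-v_V)$. Its coefficients lie in $s_0^\beta\mathbb Z\cap[-2C_0,2C_0]$, and it satisfies
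$$P(x_Q,v_V)\in[1/16,15/16]^K,\qquad \sigma_{\min}\{\partial_uP(x_Q,v_V)\}\ge1/(2C_0).$$
For $\beta\le2$, a transport is a local affine projection. Each triple $(I,V,P)$ defines a *candidate operator*
$$A\varphi=T\Big[x\mapsto\frac1{|V|}\int_V\varphi(P(x,v),v)\,dv\Big]. \tag{2}$$
This operator predicts the detail of $\varphi$ in the cell from the values of $\varphi$ in the slab. The number of candidates is polynomial in $N$.

### 3.2 Selection of Transports

Split the data into $2B+1$ blocks of size $m=\lfloor N/(2B+1)\rfloor$, where $B=\lceil C\log N\rceil$ and $C$ is large. Partition $\mathcal X$ into dyadic cubes of side $\varsigma\asymp N^{-C}$, and let $q(x)$ be the cube containing $x$. Block $b\in\{0,\dots,2B\}$ gives the random function
$$Z_b=\frac1m\sum_{i\in\text{block }b}\frac{Y_i\,1_{q(X_i)}}{\int_{q(X_i)}p}.$$

For two candidates in the same cell, define
$$\hat\Delta(A,A')=\operatorname*{median}_{1\le b\le B}\big\langle(A-A')Z_{2b-1},\,(A+A'-2T)Z_{2b}\big\rangle. \tag{3}$$
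This estimates the difference between their squared biases. The *score* of $A$ is $S(A)=\max_{A'}\hat\Delta(A,A')$, where $A'$ ranges over all candidates in the cell.

### 3.3 Prediction

**Algorithm 1 (Registered local projections).**

1. At every level $s$ and in every cell $Q$:
   - for each $I$ and each $V\in\mathcal V_I$, select a candidate $\hat A_{I,V}$ of minimum score;
   - choose $\hat I$ to minimize the average of $S(\hat A_{I,V})$ over $V\in\mathcal V_I$;
   - let $\hat G_{s,Q}$ be the average of $\hat A_{\hat I,V}Z_0$ over $V\in\mathcal V_{\hat I}$.
2. Return $\hat F=\Pi_{s_0}Z_0+\sum_{s,Q}\hat G_{s,Q}$.

Each slab is registered to each cell separately, so no joint search over latent maps is needed. Running time counts real arithmetic operations, comparisons and evaluations of the design probability of a dyadic cube.

## 4 Theoretical Results

We first record the statistical benchmark. Its exponent is known, but we verify it for the present class and for arbitrary designs.

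**Proposition 1 (Minimax rate).** Under Assumptions 1–3, for every design density, every estimator has $\mathcal R(\hat F)\ge c\,r_N(d_{\rm stat})$, even with responses in $\{-1,1\}$. For a space-filling design, some estimator has $\mathcal R(\hat F)\le C\,r_N(d_{\rm stat})\log N$.

**Theorem 1 (Polynomial-time rates).** Under Assumptions 1–3, Algorithm 1 can be implemented in time $N^C$, with the following guarantees.

(a) For every space-filling design, $\mathcal R(\hat F)\le C\,r_N(d_{\rm comp})(\log N)^3$.

(b) For the slab design, $\mathcal R(\hat F)\le C\,r_N(d_{\rm stat})(\log N)^3$.

(c) If $\alpha>1/2$ and $\Sigma\ne\emptyset$, the same two bounds hold for the expected squared error integrated over $\{x\in\mathcal X_0:\operatorname{dist}(g(x),\Sigma)>C\delta^{1/\beta}\}$. The excluded strip has volume $O(\delta^{1/\beta})$.

An informal count explains $\kappa$ when $\alpha\le1$. At latent resolution $\delta$, the map $g$ is effectively polynomial on cells of side $h=\delta^{1/\beta}$. Each cell sees $L=(h/\delta)^K$ values of $f$.

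- Fitting the cells separately costs $h^{-D}L$ degrees of freedom.
- Aligning them to a known $f$ costs about $h^{-D}$.
- Aligning them to other noisy cells costs $h^{-D}\sqrt L=\delta^{-\kappa}$.

The next theorem shows when low-degree methods cannot avoid this square root. Put $\kappa_0=\min(\kappa,D/2)$.

**Theorem 2 (Low-degree barrier).** For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all large $N$ and every space-filling design. Let the responses take values in $\{-1,1\}$.

(a) There is a prior $\pi$ on continuous members of $\mathcal F$, each satisfying $\int_{\mathcal X_0}F^2\ge N^{-\varepsilon}r_N(\kappa_0)$, such that every square-integrable statistic $\varphi$ of degree at most $N^\gamma$ satisfies
$$|\mathbb E_\pi\varphi-\mathbb E_0\varphi|\le N^{-\gamma}\sqrt{\operatorname{Var}_0\varphi}.$$
Here the subscript $0$ refers to $F=0$.

(b) Every estimator of degree at most $N^\gamma$ has $\mathcal R(\hat F)\ge N^{-\varepsilon}r_N(\kappa_0)$.

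**Corollary 1 (Matching exponents).** Suppose that
$$\beta\ge\min\Big\{3,\ \frac{2D-K}{D-K}\Big\}.$$
Under a space-filling design, every estimator of degree $N^{o(1)}$ has risk at least $N^{-o(1)}r_N(d_{\rm comp})$, even with binary responses. This matches the exponent in Theorem 1(a). The exponent is strictly worse than the minimax exponent exactly when
$$\beta<\frac{2D}K-1\qquad\text{and}\qquad\bar\alpha<1+\frac{K(\beta-1)}{2D}. \tag{4}$$

*Proof.* If $\beta\ge(2D-K)/(D-K)$, then $\kappa\le D/2$. If $\beta\ge3$, then $\kappa\le(D+K)/3\le\max(D/2,K)$. In either case $\max(d_{\rm stat},\kappa_0)=d_{\rm comp}$, so Proposition 1 and Theorem 2 give the bound. The two conditions in (4) are rearrangements of $\kappa>K$ and $\kappa>\bar\alpha D/\beta$. ∎

Together, the conditions in (4) force $\alpha<2$. Hence, for every $\beta>1$, Algorithm 1 is minimax up to logarithms under space-filling designs whenever $\alpha\ge2$.

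For $D=3$, $K=1$, $\alpha=1$ and $\beta=3$, the minimax rate is $N^{-2/3}$. The polynomial-time rate and the low-degree barrier are both $N^{-3/5}$, up to subpolynomial factors. For $D=20$, $K=2$ and $\alpha\le1$, the two-dimensional exponent becomes statistically attainable at $\beta=10$. The barrier disappears only at $\beta=19$, unless the design is changed.

**Remark 1 (General algorithms).** An estimator with risk $o(N^{-\varepsilon}r_N(\kappa_0))$ would distinguish $\pi$ from $F=0$, by thresholding its norm on $\mathcal X_0$. If the low-degree prediction is correct for this testing problem, the lower bound therefore holds for all polynomial-time estimators. We do not prove that prediction, and we do not claim that Algorithm 1 is itself a low-degree polynomial.

## 5 Conclusion

For full-rank latent maps with $\beta\ge3$, we have identified one exponent that is both attained in polynomial time and a barrier for low-degree polynomials under space-filling designs. It can be strictly worse than the minimax exponent. Algorithm 1 pays this cost when it aligns noisy patches to one another. A few heavily sampled slabs supply accurate references for the alignment, and the cost disappears. Thus the design of a computer experiment can affect tractability even when it has no effect on the minimax exponent.

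**Limitations.** Below the threshold in Corollary 1, our bounds for space-filling designs need not match. This range includes $\beta=2$, the smoothness assumed by Xu and Park (2025), although Theorem 1(b) is sharp up to logarithms there. The lower bound uses binary responses and is not asserted for Gaussian errors. For $\alpha>1/2$, we do not determine the error inside the strip around the jumps. The exponent of the running time grows with $D$ and $\beta$, and we do not treat adaptation to unknown smoothness.

## Appendix A: Proof of Theorem 1

Norms of functions are $L^2$ norms unless indicated otherwise.

### A.1 Geometry

*Proof of Lemma 1.* By the Cauchy–Binet formula, at each $x_0\in\mathcal X$ some $K\times K$ block $\partial_ug(x_0)$ has determinant at least $c$ in absolute value. Its inverse is therefore bounded. Since $g'$ is uniformly Hölder,
$$\|\partial_ug(x_0)^{-1}\partial_ug(x)-\mathrm{Id}\|\le1/2$$
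on the part of $\mathcal X$ within a fixed distance of $x_0$.

Let $x_0\in\mathcal X_0$. For $(x,v)$ within a sufficiently small fixed distance of $(x_0,w_0)$, the map
$$u'\mapsto u'-\partial_ug(x_0)^{-1}\{g(u',v)-g(x)\}$$
is a contraction of a fixed small ball about $u_0$ into itself. Let $U(x,v)$ be its fixed point. The implicit function theorem gives
$$\partial_xU=\partial_ug(U,v)^{-1}g'(x),\qquad \partial_vU=-\partial_ug(U,v)^{-1}\partial_wg(U,v).$$
The first identity gives the singular value bound. Repeated differentiation of both identities gives the $C^\beta$ bound. ∎

On the neighborhoods used in this proof, $u\mapsto g(u,w)$ is injective with Jacobian at least $c$ in absolute value. A bounded number of them cover $\mathcal X$. Fubini's theorem and Assumption 2 therefore give
$$\operatorname{vol}\{x\in\mathcal X:\operatorname{dist}(g(x),\Sigma)\le\rho\}\le C\rho,\qquad\rho>0. \tag{A1}$$

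The mean $\bar F=\mathbb EZ_b$ is the $p$-weighted average of $F$ on each cube of side $\varsigma$. By (A1), $\|\bar F-F\|^2\le C(\varsigma^{2\min(\alpha,1)}+\varsigma)$. We choose $\varsigma$ so that
$$\|\bar F-F\|^2\le\delta^D/N. \tag{A2}$$
For any $\varphi\in L^2(\mathcal X)$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\langle Z_b,\varphi\rangle\le\frac Cm\sum_q\frac{(\int_q\varphi)^2}{\int_qp}\le\frac Cm\int\frac{\varphi^2}p. \tag{A3}$$

### A.2 Norms of the Candidate Operators

Fix a level $s$ and a cell $Q$. Write $h=h_s$ and $L=(h/s)^K$.

**Lemma 2.** Every candidate satisfies $\|A\|_{\rm op}\le C$ and $\|A\|_{\rm HS}^2\le CL$.

*Proof.* Since $h\to0$, the map $P$ sends $Q\times V$ into $[0,1]^K$, and $\partial_uP$ is within $O(h)$ of its central value. For fixed $(w,v)$, the map $u\mapsto P((u,w),v)$ is thus injective on the section of $Q$, with Jacobian at least $c$ in absolute value. Jensen's inequality and a change of variables give
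$$\|A\varphi\|^2\le\frac1{|V|}\int_V\int_Q|\varphi(P(x,v),v)|^2\,dx\,dv\le\frac{Ch^{D-K}}{|V|}\|\varphi\|^2=C\|\varphi\|^2 .$$

The range of $T$ has an orthonormal basis of $O((h/s)^D)$ piecewise polynomials. Each basis element $\psi$ is supported on a cube of side $s$, with center $x_\psi$, and satisfies $|\psi|\le Cs^{-D/2}$. Let
$$E=\{(u',v)\in\mathcal X:v\in V,\ |u'-P(x_\psi,v)|\le Cs\}.$$
Then $|E|\le Cs^Kh^{D-K}$. The same change of variables gives
$$|\langle A\varphi,\psi\rangle|\le Cs^{-D/2}(s/h)^{D-K}\int_E|\varphi|\le C(s/h)^{(D-K)/2}\|\varphi\|.$$
Thus $\|A^*\psi\|^2\le C(s/h)^{D-K}$. Summing over the basis proves the lemma. ∎

Put $\omega=1$ for a space-filling design and $\omega=h^{D-K}\log N$ for the slab design. In both cases $p\ge c$ everywhere and $1/p\le C\omega$ on the slabs used at this level. Also
$$\omega/|\mathcal V_I|\le Ch^{D-K}\log N. \tag{A4}$$
The function $A^*\psi$ is supported on the slab of $A$. Hence (A3) and Lemma 2 imply
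$$\operatorname{tr}\operatorname{Cov}(AZ_b)\le C\omega L/m. \tag{A5}$$

### A.3 Bias of the Correct Transports

Write $b(A)=\|(A-T)\bar F\|^2$. Take $I^\circ$ and $U$ from Lemma 1 at $x_Q$. For $V\in\mathcal V_{I^\circ}$, round the coefficients of the Taylor polynomial of $U$ at $(x_Q,v_V)$. The result is a transport $P$ with $|P-U|\le Ch^\beta$ on $Q\times V$. Let $A_V^\circ$ be its operator, and put $b_Q^\circ=\max_Vb(A_V^\circ)$.

Call $Q$ *regular* if $\operatorname{dist}(g(Q),\Sigma)>C_1h$, for a sufficiently large constant $C_1$. Every cell is regular when $\Sigma$ is empty.

**Lemma 3.** If $Q$ is regular, then $b_Q^\circ\le C(\delta^{2\alpha}|Q|+\delta^D/N)$. If $\alpha\le1$, the same bound holds for every cell after adding
$$C\operatorname{vol}\{x\in Q:\operatorname{dist}(g(x),\Sigma)\le C\delta\}.$$

*Proof.* By (A2) and Lemma 2, we may replace $\bar F$ by $F$ at a cost of $C\delta^D/N$. Put $g_v(x)=g(P(x,v),v)$. Lemma 1 gives $|g_v-g|\le Ch^\beta$ on $Q$, and $\|g_v\|_{C^\beta(Q)}\le C$. Moreover,
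$$(A_V^\circ-T)F=\frac1{|V|}\int_VT(f\circ g_v-f\circ g)\,dv.$$

If $\alpha\le1$, then (1) gives
$$|f\circ g_v-f\circ g|\le C\delta^\alpha+2M\,1\{\operatorname{dist}(g,\Sigma)\le C\delta\}.$$
This proves both claims in that case.

Now let $\alpha>1$ and let $Q$ be regular. Fix a dyadic cube $q\subset Q$ of side $s$. Since $h^\beta\le s$, the sets $g(q)$ and $g_v(q)$ lie in a ball of radius $Cs$ disjoint from $\Sigma$. On this ball write $f=f_1+f_2$, where $f_1$ is the Taylor polynomial of degree $\lceil\alpha\rceil-1$ at the center. Then $|\nabla f_2|\le Cs^{\alpha-1}$, so on $q$
$$|f_2\circ g_v-f_2\circ g|\le Cs^{\alpha-1}h^\beta\le C\delta^\alpha .$$

The functions $f_1\circ g_v$ and $f_1\circ g$ have bounded $C^\beta$ norms. On $q$, each is within $Cs^\beta\le C\delta^\alpha$ of a polynomial of degree less than $\beta$, and $T$ annihilates such polynomials. Since $T$ acts separately on the cubes $q$, we obtain
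$$\|T(f\circ g_v-f\circ g)\|_{L^2(q)}^2\le C\delta^{2\alpha}|q|.$$
Sum over $q$ and apply Jensen's inequality in $v$. ∎

### A.4 Selection and Averaging

Consider one inner product in (3). Its two factors are independent. Denote their means by $\mu_1,\mu_2$ and their covariances by $\Gamma_1,\Gamma_2$. The inner product has mean $b(A)-b(A')$ and variance
$$\langle\Gamma_1\mu_2,\mu_2\rangle+\langle\Gamma_2\mu_1,\mu_1\rangle+\operatorname{tr}(\Gamma_1\Gamma_2).$$

We have $\|\mu_1\|^2+\|\mu_2\|^2=2\{b(A)+b(A')\}$. By (A3) and Lemma 2, both covariances have operator norm at most $C/m$. By (A5), $\operatorname{tr}\Gamma_1\le C\omega L/m$. The variance is therefore at most
$$C\{b(A)+b(A')\}/m+C\omega L/m^2.$$

Set $\tau=C(1+\sqrt{\omega L})/m$. Apply Chebyshev's inequality to each inner product and Hoeffding's inequality to the median. With probability at least $1-e^{-B/8}$,
$$|\hat\Delta(A,A')-b(A)+b(A')|\le\tfrac12\{b(A)+b(A')\}+\tau. \tag{A6}$$
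There are polynomially many pairs over all cells and levels. Thus (A6) holds for all of them outside an event $\mathcal E$, whose probability can be made smaller than any fixed inverse power of $N$ by the choice of $B$.

Outside $\mathcal E$, with $b_*=\min_Ab(A)$,
$$\tfrac12b(A)-\tfrac32b_*-\tau\le S(A)\le\tfrac32b(A)+\tau. \tag{A7}$$
The average score of the selected operators is at most that of the operators $A_V^\circ$. Since $b_*\le b_Q^\circ$, it follows that
$$\frac1{|\mathcal V_{\hat I}|}\sum_Vb(\hat A_{\hat I,V})\le6b_Q^\circ+4\tau .$$

Now condition on $Z_1,\dots,Z_{2B}$. The selected operators are independent of $Z_0$, and their slabs have disjoint interiors. The squared Hilbert–Schmidt norm of their average is therefore at most $CL/|\mathcal V_{\hat I}|$. Jensen's inequality, (A3) and (A4) give, outside $\mathcal E$,
$$\mathbb E\big(\|\hat G_{s,Q}-T\bar F\|^2\,\big|\,Z_1,\dots,Z_{2B}\big)\le C\Big\{b_Q^\circ+\frac{1+\sqrt{\omega L}}m+\frac{Lh^{D-K}\log N}m\Big\}. \tag{A8}$$
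On $\mathcal E$, the left side is bounded by a fixed power of $N$. The total contribution of $\mathcal E$, over all cells and levels, is thus $O(1/N)$.

### A.5 Summation

A level contains at most $h^{-D}\le\delta^{-D}$ cells. We sum the three terms in (A8).

**Bias.** By Lemma 3 and (A1), $\sum_Qb_Q^\circ\le C\delta^{2\alpha}$ for $F\in\mathcal F$. When jumps are present, this uses $\delta\le\delta^{2\alpha}$.

**Selection, space-filling design.** The sum is at most $Ch^{-D}(h/s)^{K/2}/m$. Up to constants, $h_s^{-D}(h_s/s)^{K/2}$ is a power of $s$, so it is largest at an endpoint of $[\delta,s_0]$. At $s=\delta$ it is of order $\delta^{-\kappa}$. At $s=s_0$ it is at most $s_0^{-D}\le C\delta^{-\bar\alpha D/\beta}$. The sum is therefore at most $C\delta^{-d_{\rm comp}}/m$.

**Selection, slab design.** The sum is at most
$$\frac Cm\Big(h^{-D}+\sqrt{h^{-D}s^{-K}\log N}\Big)\le\frac{C\delta^{-d_{\rm stat}}\sqrt{\log N}}m .$$

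**Averaging.** The sum is at most $Cs^{-K}\log N/m\le C\delta^{-K}\log N/m$.

It remains to include the coarse term and the truncation error. By (A3),
$$\mathbb E\|\Pi_{s_0}(Z_0-\bar F)\|^2\le Cs_0^{-D}/m\le C\delta^{-d}/m.$$

Let $s_*=\min(\delta,s_0)$. On cubes whose images stay away from $\Sigma$, the function $F$ has bounded $C^{\min(\alpha,\beta)}$ norm. By (A1), the other cubes of side $s_*$ have total volume $O(\delta)$. Hence $\|F-\Pi_{s_*}F\|^2_{L^2(\mathcal X_0)}\le C\delta^{2\alpha}$ for $F\in\mathcal F$.

The ranges of $\Pi_{s_0}$ and the operators $T_{s,Q}$ are mutually orthogonal, and these operators sum to $\Pi_{s_*}$. Adding the bounds over $O(\log N)$ levels and using (A2) gives
$$\mathcal R(\hat F)\le C\log N\Big(\delta^{2\alpha}+\frac{\delta^{-d}(\log N)^2}N\Big)\le C\,r_N(d)(\log N)^3 .$$
This proves (a) and (b).

For (c), all cells and truncation cubes have side at most $\delta^{1/\beta}$. Every cell that meets the stated set is therefore regular, and every truncation cube that meets it has an image away from $\Sigma$. Restrict the preceding sums to these cells and cubes. The volume of the excluded strip follows from (A1).

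### A.6 Running Time

The numbers of cubes, basis functions and candidates are all polynomial in $N$. The operators are applied only to functions that are constant on cubes $q$ of side $\varsigma$. It therefore suffices to compute the entries
$$\langle A1_q,\psi\rangle=\frac1{|V|}\int_{Q\times V}\psi(x)\,1\{(P(x,v),v)\in q\}\,dx\,dv.$$

On each axis-parallel line, the integrand has a bounded number of monotone pieces. A Riemann sum with mesh $N^{-C}$ thus gives any prescribed inverse-polynomial accuracy in polynomial time. Entries for cubes outside the slab are set to zero.

Choose the accuracy so that each operator changes by at most $\delta^D/N$ in Hilbert–Schmidt norm on this space of functions. The norm, support and bias bounds are then preserved, so the proof applies to the computed operators. ∎

## Appendix B: Proof of Theorem 2

Constants in this appendix may also depend on an integer $J\ge2$, which is chosen in terms of $\varepsilon$ in Section B.4.

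### B.1 The Prior

For a large integer $R$, put
$$H_j=R^{-j}\quad(0\le j\le J),\qquad\delta=R^{-(J+1)\beta}.$$
Fix $\chi\in C_c^\infty((-1/2,3/2)^D)$ with $\chi=1$ on $[0,1]^D$. Let $\xi_{j,k}\in\mathbb R^{D+1}$, for $k\in\mathbb Z^D$, be independent with a common smooth, compactly supported density. Define
$$\zeta(x)=c_1\sum_{j=0}^J\sum_kH_j^\beta\,\chi(x/H_j-k)\,\big\langle\xi_{j,k},(1,x/H_j-k)\big\rangle,$$
$$g(x)=(x_1+\zeta(x),x_2,\dots,x_K).$$

Thus $g$ receives an independent random shift and tilt in every cube at every scale. For small $c_1$, all realizations satisfy $\|\zeta\|_{C^\beta}\le1/8$ and $|\nabla\zeta|\le1/2$. Assumption 1 then holds. With the last $D-K$ coordinates fixed, $g$ is injective and has Jacobian in $[1/2,3/2]$.

Choose an integer $\mu\ge(J+1)\beta(K+D)$, so that
$$\delta^{-K}R^{-\mu}\le\delta^D. \tag{B1}$$
Choose $\Psi\in C_c^\infty((0,1)^K)$ such that $\psi=\partial_1^\mu\Psi$ is nonzero and $|\psi|\le1$. For $\ell\in\mathbb Z^K$, put $\psi_\ell(z)=\psi(z/\delta-\ell)$. With independent uniform signs $a_\ell$, also independent of $g$, let
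$$f=\eta\sum_\ell a_\ell\psi_\ell,\qquad\eta=c_2\delta^\alpha .$$

For small $c_2$, Assumption 2 holds with $\Sigma=\emptyset$. Let $\pi$ be the law of $F=f\circ g$. Each section of $\mathcal X_0$ with the last $D-K$ coordinates fixed has an image containing $[3/8,5/8]^K$. A change of variables therefore shows that every realization satisfies
$$|F|\le\eta,\qquad\int_{\mathcal X_0}F^2\ge c\eta^2. \tag{B2}$$

### B.2 Moments Within One Cube

Fix any second realization $\tilde g$ of the latent map. Write $\Phi(z)=(\psi_\ell(z))_\ell$. Since the supports of the $\psi_\ell$ are disjoint,
$$\|\Phi(z)\|\le1,\qquad|\langle\Phi(z),\Phi(z')\rangle|\le1\{|z-z'|_\infty\le\delta\}.$$
Only $O(\delta^{-K})$ coordinates of $\Phi$ can be nonzero on the possible ranges of the latent maps.

For a scale-$j$ cube $q=H_j(k+[0,1]^D)\subset\mathcal X$, define the matrix
$$O_q=\int_q\Phi(g(x))\,\Phi(\tilde g(x))^{\top}p(x)\,dx .$$
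We use the Frobenius norm for matrices. Let $\mathcal G_j$ be the $\sigma$-field generated by the coefficients of $g$ at scales with index less than $j$.

**Lemma 4.** Every scale-$j$ cube satisfies
$$\|\mathbb E(O_q\mid\mathcal G_j)\|\le C\delta^D,\qquad\mathbb E(\|O_q\|^2\mid\mathcal G_j)\le CR^D\delta^{2\kappa_0}.$$
At scale $J$, we also have $\|O_q\|\le CR^D\delta^{\kappa_0}$ for every realization.

*Proof.* We start from the identity
$$\|O_q\|^2=\iint_{q\times q}\langle\Phi(g(x)),\Phi(g(y))\rangle\,\langle\Phi(\tilde g(x)),\Phi(\tilde g(y))\rangle\,p(x)p(y)\,dx\,dy. \tag{B3}$$
The Jacobian bound for $\tilde g$ and Fubini's theorem give
$$\operatorname{vol}\{y\in\mathcal X:|y-x|\le\rho,\ |\tilde g(y)-\tilde g(x)|_\infty\le\delta\}\le C\rho^{D-K}\delta^K. \tag{B4}$$
Hence $\|O_q\|^2\le CH_j^{2D-K}\delta^K$. Since $H_J=R\delta^{1/\beta}$, at scale $J$ this is at most $CR^{2D}\delta^{2\kappa}$. This proves the last claim.

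Next, condition on all coefficients except $\xi=\xi_{j,k}$, the vector belonging to $q$. Write $\bar x=x/H_j-k$. For $x\in q$, only the first coordinate of $g(x)$ depends on $\xi$, and it does so through
$$c_1H_j^\beta\langle\xi,(1,\bar x)\rangle.$$

Suppose that $e$ is a unit vector in coefficient space and that $\partial_eg_1(y)=\lambda\delta\ne0$. Then
$$\psi_\ell(g(y))=\lambda^{-\mu}\,\partial_e^\mu\big[\Psi(g(y)/\delta-\ell)\big].$$
If $G(\xi)$ is bounded by one and is constant in direction $e$, integration by parts against the density of $\xi$ gives
$$|\mathbb E_\xi\{G\,\psi_\ell(g(y))\}|\le C|\lambda|^{-\mu}. \tag{B5}$$

First take $G=1$ and $e=(1,0,\dots,0)$. Then $\lambda=c_1H_j^\beta/\delta\ge c_1R$. Summing over $\ell$ and using (B1) gives $\|\mathbb E_\xi\Phi(g(y))\|\le C\delta^D$. Integration over $q$ proves the first claim.

For the second claim, put $\rho_j=R\delta H_j^{1-\beta}$. Let $x,y\in q$ satisfy $|x-y|\ge\rho_j$, and put $\vartheta=(y-x)/|y-x|$. Take $e$ proportional to $(-\langle\vartheta,\bar x\rangle,\vartheta)$. Moving in this direction leaves $g(x)$ unchanged, while
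$$\lambda\ge cH_j^{\beta-1}|y-x|/\delta\ge cR.$$
Apply (B5) with $G=\psi_\ell(g(x))$, sum over $\ell$, and use (B1). This gives
$$|\mathbb E_\xi\langle\Phi(g(x)),\Phi(g(y))\rangle|\le C\delta^D.$$

Use this bound for the distant pairs in (B3), and use (B4) for the remaining pairs. The result is
$$\mathbb E(\|O_q\|^2\mid\mathcal G_j)\le C\delta^D+CH_j^D\rho_j^{D-K}\delta^K=C\delta^D+CR^{D-K}\delta^DH_j^{D-(\beta-1)(D-K)} .$$
The expression $\delta^DH^{D-(\beta-1)(D-K)}$ is monotone in $H$. It equals $\delta^D$ at $H=1$ and $\delta^{2\kappa}$ at $H=\delta^{1/\beta}$. Every $H_j$ lies between these two values, so the second claim follows. ∎

### B.3 High Moments of the Overlap

We use two published inequalities, both valid for $\nu\ge2$.

First, independent centered random elements $\upsilon_i$ of a Hilbert space satisfy
$$\Big(\mathbb E\Big\|\sum_i\upsilon_i\Big\|^\nu\Big)^{1/\nu}\le C\sqrt\nu\Big(\sum_i\mathbb E\|\upsilon_i\|^2\Big)^{1/2}+C\nu\Big(\sum_i\mathbb E\|\upsilon_i\|^\nu\Big)^{1/\nu}, \tag{B6}$$
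with an absolute constant $C$ (Pinelis, 1994, Theorem 4.1).

Second, the $L^\nu$ norm of a quadratic polynomial in independent uniform signs is at most $\nu-1$ times its $L^2$ norm (O'Donnell, 2014, Theorem 9.21).

**Lemma 5.** Let $F,\tilde F$ be independent draws from $\pi$, and put $\Omega=\int F\tilde Fp$. For every $\nu\ge J$,
$$(\mathbb E|\Omega|^\nu)^{1/\nu}\le C\nu^{J+1}R^{2D}\eta^2\delta^{\kappa_0}.$$

*Proof.* Fix $\tilde g$. Let $\Lambda_j$ be the largest essential supremum of $\{\mathbb E(\|O_q\|^\nu\mid\mathcal G_j)\}^{1/\nu}$ over scale-$j$ cubes.

A scale-$j$ cube is the union of $R^D$ cubes at scale $j+1$, and $O_q$ is the sum of their matrices. Divide these smaller cubes into $3^D$ classes according to their lattice indices modulo three.

Two cubes in one class are separated by at least $2H_{j+1}$ in some coordinate. Every bump at scale $j+1$ or finer is supported in an open cube of side at most $2H_{j+1}$, so no such bump meets both. The matrices in one class are therefore conditionally independent given $\mathcal G_{j+1}$.

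Center these matrices, apply (B6) conditionally to each class, and use Lemma 4 for their means and second moments. This gives
$$\Lambda_j\le C\nu\big(R^D\delta^{\kappa_0}+R^{D/\nu}\Lambda_{j+1}\big),\qquad\Lambda_J\le CR^D\delta^{\kappa_0}.$$
Iterating $J$ times and using $\nu\ge J$, we obtain
$$\Lambda_0\le C\nu^JR^{D+JD/\nu}\delta^{\kappa_0}\le C\nu^JR^{2D}\delta^{\kappa_0}.$$
This bound is uniform in $\tilde g$.

Finally,
$$\Omega=\eta^2\sum_{\ell,\ell'}a_\ell\tilde a_{\ell'}(O_{\mathcal X})_{\ell\ell'}.$$
Given the two latent maps, this is a quadratic polynomial in independent signs, with $L^2$ norm $\eta^2\|O_{\mathcal X}\|$. The second cited inequality completes the proof. ∎

### B.4 Testing and Estimation

Choose $J$ so large that
$$\theta=(J+1)\beta(2\alpha+\kappa_0)-2D-2>0,\qquad\frac{2\alpha(J+1)\beta}\theta<\frac{2\alpha}{2\alpha+\kappa_0}+\varepsilon .$$
Set $R=\lceil N^{1/\theta}\rceil$, $\gamma=1/\{\theta(J+1)\}$ and $t=\lfloor N^\gamma\rfloor$. Then
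$$\frac{\eta^2}{N^{-\varepsilon}r_N(\kappa_0)}\longrightarrow\infty. \tag{B7}$$

Apply Lemma 5 with $\nu=N^\gamma$. Since $\nu^{J+1}\le R$ and $N\delta^{2\alpha+\kappa_0}R^{2D+2}\le1$, it gives $N(\mathbb E|\Omega|^\nu)^{1/\nu}\le C/R$. Consequently,
$$\sum_{i=1}^t\binom Ni\mathbb E|\Omega|^i\le\sum_{i\ge1}(C/R)^i\le C'/R. \tag{B8}$$

For binary responses, $\mathbb P(Y=y\mid X)=\{1+yF(X)\}/2$. The likelihood ratio relative to $F=0$ is $\prod_i\{1+Y_iF(X_i)\}$. Under the null, the responses are uniform signs independent of the inputs. The orthogonal projection of the likelihood ratio onto statistics of degree at most $t$ is therefore
$$\mathcal L_F=\sum_{|S|\le t}\prod_{i\in S}Y_iF(X_i),$$
and
$$\mathbb E_0(\mathcal L_F\mathcal L_{\tilde F})=\sum_{i=0}^t\binom Ni\Omega^i. \tag{B9}$$

Put $\mathcal L=\int\mathcal L_F\,d\pi(F)$. By (B8) and (B9), $\mathbb E_0(\mathcal L-1)^2\le C'/R$. A statistic $\varphi$ of degree at most $t$ satisfies
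$$\mathbb E_\pi\varphi-\mathbb E_0\varphi=\mathbb E_0\{(\varphi-\mathbb E_0\varphi)(\mathcal L-1)\}.$$
Since $\gamma<1/(2\theta)$, the Cauchy–Schwarz inequality gives the bound in (a). The size of the signals follows from (B2) and (B7).

For (b), let $\hat F$ have degree at most $t$ and finite risk $\mathcal R$. Since $0\in\mathcal F$, we have $\mathbb E_0\int_{\mathcal X_0}\hat F^2\le\mathcal R$. By Cauchy–Schwarz, (B2), (B8) and (B9),
$$\begin{aligned}
\mathbb E_\pi\int_{\mathcal X_0}\hat FF
&=\int_{\mathcal X_0}\mathbb E_0\Big\{\hat F(x)\int F(x)\mathcal L_F\,d\pi(F)\Big\}dx\\
&\le\sqrt{\mathcal R}\,\Big[\mathbb E\Big\{\Big(\int_{\mathcal X_0}F\tilde F\Big)\sum_{i=0}^t\binom Ni\Omega^i\Big\}\Big]^{1/2}
\le\eta\sqrt{2\mathcal R}.
\end{aligned}$$
On the other hand, writing $\hat F=F+(\hat F-F)$ and using (B2) gives
$$\mathbb E_\pi\int_{\mathcal X_0}\hat FF\ge c\eta^2-\eta\sqrt{\mathcal R}.$$
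Hence $\mathcal R\ge c'\eta^2$, and (B7) proves (b). ∎

## Appendix C: Proof of Proposition 1

Let $\delta=N^{-1/(2\alpha+d_{\rm stat})}$. The arguments are standard.

**Upper bound.** A bounded $C^a$ class on a cube in $\mathbb R^k$ has a uniform $\rho$-net of log-size $O(\rho^{-k/a})$ (Kolmogorov and Tikhomirov, 1961). Approximate $g$ to accuracy $\delta^{\bar\alpha}$.

If $\alpha>1/2$, approximate $f$ uniformly to accuracy $\delta^\alpha$ on a fixed cube containing all the relevant ranges. If $\alpha\le1/2$, approximate it there by a bounded function that is constant on cubes of side $\delta$ and takes values in $\delta^\alpha\mathbb Z$. In the second case, the composition has error $O(\delta^\alpha)$ outside a set of volume $O(\delta)$, by (A1).

In both cases we obtain a uniformly bounded $L^2$ net for $\mathcal F$, with radius $C\delta^\alpha$ and log-size $O(\delta^{-d_{\rm stat}}\log N)$. Split the data into $B=\lceil C\delta^{-d_{\rm stat}}\log N\rceil$ blocks, and compare net elements by
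$$\hat\Delta(G,G')=\operatorname*{median}_b\big\{\|G\|^2-\|G'\|^2-2\langle G-G',Z_b\rangle\big\}.$$
By (A3), the argument for (A6) applies with $b(G)=\|G-\bar F\|^2$ and $\tau=CB/N$. It holds for all pairs with probability at least $1-1/N$. By (A7) and (A2), the element of minimum score has risk at most
$$C(\delta^{2\alpha}+B/N)\le C\,r_N(d_{\rm stat})\log N.$$

**Lower bound.** We construct a hypercube of functions, with bits $o_k\in\{0,1\}$, using a nonzero, nonnegative smooth bump $\phi$ supported in the open unit cube of the appropriate dimension.

If $d_{\rm stat}=K$, take $g(x)=(x_1,\dots,x_K)$ and
$$f(z)=c\delta^\alpha\sum_ko_k\,\phi(z/\delta-k),$$
where the sum is over cubes contained in $[1/4,3/4]^K$.

Otherwise put $h=\delta^{\bar\alpha/\beta}$ and take
$$g(x)=\Big(x_1+ch^\beta\sum_ko_k\,\phi(x/h-k),\,x_2,\dots,x_K\Big),$$
where the sum is over cubes contained in $\mathcal X_0$. Use $f(z)=c\sin z_1$ when $\alpha\ge1$ and $f(z)=c\delta^\alpha\sin(z_1/\delta)$ when $\alpha<1$.

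In each construction, the bits control $n_0\asymp\delta^{-d_{\rm stat}}$ disjoint regions. Changing one bit changes $F$ only on its region. The change is at most $C\delta^\alpha$ in uniform norm and at least $c\delta^{2\alpha}/n_0$ in squared $L^2(\mathcal X_0)$ norm. For the oscillating outer function, the last bound holds because each region contains $h/\delta\to\infty$ oscillations, up to a constant factor.

Under any design, at least half of the regions have probability at most $2/n_0$. With binary responses, changing the bit of such a region gives Kullback–Leibler divergence at most $CN\delta^{2\alpha}/n_0\le C$. Assouad's lemma (Tsybakov, 2009, Chapter 2), applied to these bits, gives risk at least $c\delta^{2\alpha}$. ∎
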